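# Sharp Worst-Case Risk Bounds for Fused Lasso Based Robust Temporal Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Fused Lasso based Robust Temporal Smoothness (FRoTS) learns $m$ time-ordered tasks with $d$ features by splitting their weights into a piecewise constant part and a few outlier tasks. In this paper, we determine how far its prediction guarantee can be improved. We assume Gaussian noise and normalized, well-conditioned designs, and we allow $r$ jumps and $c$ outlier tasks of arbitrary size and position. The worst-case total squared prediction error under the best fixed tuning is then of order

$$\sigma^2\Big[\min\big\{(rdm)^{1/2},(r^2dDm)^{1/3}\big\}+cD\sqrt{\log\big(e\min\{c,r,d,m/c\}\big)}\Big],$$

where $D=d+\log(1+m/(r+c))$. The first term is unavoidable even with data-driven tuning. The square root of a logarithm in the second term comes from false detections. When the outlier tasks are arranged like a Cantor set, FRoTS can rank them below a much larger number of clean tasks.

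## Introduction

Multi-task models for longitudinal data often treat each time point as a task and join neighboring tasks by the fused Lasso (Tibshirani et al. 2005; Zhou et al. 2012). Robust multi-task models instead add a column-sparse component that absorbs outlier tasks (Chen, Zhou, and Ye 2011; Gong, Ye, and Zhang 2012). Zhou et al. (2023) combine the two ideas in FRoTS, and they state guarantees for prediction and for outlier identification.

These guarantees leave the accuracy of FRoTS open. The restricted eigenvalues in their Assumption 1 are zero as written, since its feasible set contains pairs with $\Gamma_P=-\Gamma_R$. Even if $k_2(c)$ is given the natural order $(mn)^{-1/2}$, with $n$ samples per task, their Theorem 3 bounds the total error by a quantity of order at least $\sigma^2cdm$. Fitting each task separately already gives $\sigma^2dm$.

More is known about each ingredient alone. For one feature, the fused Lasso has a nearly parametric risk when its jumps are well separated (Guntuboyina et al. 2020). Without separation, Fan and Guan (2018, Theorem 4.2) prove a worst-case lower bound of order $\sigma^2\sqrt{rm}/\log^5m$ for every fixed tuning and $2\le r<m$. For tasks near a common center, Duan and Wang (2023) analyze a group penalty. Tian, Li, and Avella Medina (2026) show that many such regularizers suffer an estimation error of order $(c/m)\sqrt{d/n}$. Squared and summed over the tasks, this is at most $\sigma^2cd$ in our normalization, so it does not imply our lower bounds. Related robust segmentation programs appear in (Katz and Crammer 2015; Polson and Scott 2016). We know of no matching risk bounds for the combination of the two penalties.

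Our starting point is that the penalties interact in two ways. The outlier component can absorb a short segment that the fused Lasso would flatten, which lowers the risk. However, one penalty acts on entries and the other on columns, so one outlier task can disturb several time scales through different features. This raises the risk.

The main contributions of this work are as follows, under the assumptions given in the abstract:

- We determine the worst-case risk of optimally tuned FRoTS for all $d,m,r,c$, with no gap in logarithmic factors.
- We show that the outlier component helps even without outliers. For one feature and a fixed number of jumps, it reduces the exponent of $m$ from $1/2$ to $1/3$. No tuning rule reduces it further.
- We construct instances in which $c$ identical outlier tasks cause on the order of $c\sqrt{\log d}$ false detections. This order is the largest possible for noiseless orthonormal designs with a constant temporal part.

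We use several known ideas. Bounding the risk by a distance to the subdifferential follows Oymak and Hassibi (2016). Our lower bounds use the noise barrier and the large signal bias of Bellec (2018). Lemma 2 is a version of the taut string estimate of Lifshits and Setterqvist (2015). That a sum of two penalized components can beat either one is also the theme of Chernozhukov, Hansen, and Liao (2017).

**Notations:** A matrix $Z\in\mathbb R^{d\times m}$ has entries $z_{it}$ and columns $\boldsymbol z_t$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_1$ for the sum of absolute entries. *Edge* $t$ of a row joins columns $t$ and $t+1$. The row *rises* or *falls* there if its value increases or decreases, and either event is a *jump*. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\kappa$ in Assumption 1.

## The FRoTS Framework

Task $t$ has design $X_t\in\mathbb R^{d\times n}$ and response $\boldsymbol y_t\in\mathbb R^n$. After rescaling its parameters $\lambda_1,\lambda_2>0$, FRoTS returns $\hat W=\hat P+\hat R$, where $(\hat P,\hat R)$ solves

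$$\min_{P,R}\ \frac12\sum_{t=1}^m\|\boldsymbol y_t-X_t^T(\boldsymbol p_t+\boldsymbol r_t)\|^2+\Omega(P,R),\tag{1}$$

$$\Omega(P,R)=\lambda_1\sum_{i=1}^d\sum_{t<m}|p_{it}-p_{i,t+1}|+\lambda_2\sum_{t=1}^m\|\boldsymbol r_t\|.$$

### Optimality Conditions

Let $S_{it}=\sum_{v\le t}z_{iv}$ be the partial sums of $Z$, with $S_{i0}=0$. Define

$$\mathcal K=\mathcal K(\lambda_1,\lambda_2)=\{Z:\ |S_{it}|\le\lambda_1,\ S_{im}=0,\ \|\boldsymbol z_t\|\le\lambda_2\ \text{ for all }i,t\}.$$

For $Z\in\mathcal K$, summation by parts gives

$$\langle Z,P\rangle=\sum_i\sum_{t<m}S_{it}(p_{it}-p_{i,t+1}).\tag{2}$$

Hence $\langle Z,P+R\rangle\le\Omega(P,R)$, with equality if and only if

$$S_{it}=\lambda_1\text{ where }P\text{ falls},\qquad S_{it}=-\lambda_1\text{ where }P\text{ rises},\qquad \boldsymbol z_t=\lambda_2\frac{\boldsymbol r_t}{\|\boldsymbol r_t\|}\text{ if }\boldsymbol r_t\ne0.\tag{3}$$

At a solution of (1), the residual $\hat{\boldsymbol z}_t=X_t(\boldsymbol y_t-X_t^T\hat{\boldsymbol w}_t)$ lies in $\mathcal K$ and satisfies (3) with $(\hat P,\hat R)$. In particular,

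$$\Omega(\hat P,\hat R)=\langle\hat Z,\hat W\rangle=\max_{Z\in\mathcal K}\langle Z,\hat W\rangle.\tag{4}$$

## Theoretical Analysis

### Basic Assumption

**Assumption 1** *We have $\boldsymbol y_t=X_t^T\boldsymbol w_t^\star+\boldsymbol\delta_t$, where the noise entries are independent $N(0,\sigma^2)$. Each $\Sigma_t=X_tX_t^T$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$.*

This is the model of Zhou et al. (2023), with their positive definiteness condition made quantitative. It is in force throughout. We take $\sigma=1$. In general, tuning parameters are multiplied by $\sigma$ and squared errors by $\sigma^2$.

Let $m\ge2$, $1\le r\le d(m-1)$ and $1\le c\le m$. The class $\mathcal W(r,c)$ consists of all $W^\star=P^\star+R^\star$ such that the rows of $P^\star$ have at most $r$ jumps in total and $R^\star$ has at most $c$ nonzero columns. These columns form the set $J$ of *outlier* tasks, and the others are *clean*. The total prediction error is

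$$\mathcal E=\sum_{t=1}^m\|X_t^T(\hat{\boldsymbol w}_t-\boldsymbol w_t^\star)\|^2 .$$

Theorem 3 of Zhou et al. (2023) concerns $\mathcal E/(mn)$.

### Sharp Bounds for FRoTS

All proofs are in the Appendix. Define

$$D=d+\log\Big(1+\frac m{r+c}\Big),\qquad \mu=\min\{c,r,d,m/c\},$$

$$\Phi=\min\{(rdm)^{1/2},(r^2dDm)^{1/3}\},\qquad\Psi=\Phi+cD\sqrt{\log(e\mu)}.$$

**Theorem 1** *For every design satisfying Assumption 1,*

$$\inf_{\lambda_1,\lambda_2>0}\ \sup_{W^\star\in\mathcal W(r,c)}\mathbb E\,\mathcal E\ \asymp\ \Psi .$$

The upper bound follows from a guarantee for general tuning. It involves

$$\gamma=\frac{\lambda_1}{\lambda_2},\qquad\Lambda=\frac{\min\{c,\gamma\sqrt d\}}{\max\{1,\gamma\}}=\min\{c,\sqrt d,\gamma\sqrt d,c/\gamma\},$$

$$B=r\lambda_1\min\{\lambda_1,\lambda_2\}+c\lambda_2^2\sqrt{\log(e+\Lambda)}.$$

**Theorem 2** *If $\lambda_1\ge1$ and $\lambda_2\ge8\sqrt d$, then for every $W^\star\in\mathcal W(r,c)$,*

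$$\mathbb E\,\mathcal E\lesssim d+\frac{dm}{\lambda_1^2}+m\,e^{-\lambda_2^2/(256\kappa)}+B .$$

The next result covers cross validation, and even tuning that knows $W^\star$.

**Theorem 3** *There is a $W^\star$ with at most $r$ jumps and no outlier task such that, with probability at least $1/4$, we have $\mathcal E\gtrsim\Phi$ simultaneously for all $\lambda_1,\lambda_2>0$.*

**Theorem 4** *There is an absolute constant $C$ such that the following hold for all $\lambda_1,\lambda_2>0$.*

*(a) Let $k\ge1$ be an integer with $C4^k\le\Lambda$ and $2c\sqrt k\le m$. There are a matrix $W^\circ$ with identical nonzero columns on a set $J$ and zeros elsewhere, where $|J|\le c$, and a set $F$ of at least $c\sqrt k/C$ clean tasks, with the following property. Let $W^\star=MW^\circ$ and $M\to\infty$. For every noise realization and every choice of solutions of (1), $\hat{\boldsymbol r}_t/M$ tends to zero for $t\in J$ and to a nonzero limit for $t\in F$.*

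*(b) Suppose that there is no noise, every $\Sigma_t=I$, $P^\star$ has no jump, and $|J|\le c$. Then $\hat R$ has at most $Cc\sqrt{\log(e+\Lambda)}$ nonzero columns.*

Theorem 1 gives the best prediction guarantee that FRoTS can have in terms of $d,m,r,c$. For $d=c=1$ it equals $(r^2m\log(em/r))^{1/3}$ up to constants. For fixed $r\ge2$, this is polynomially below the fused Lasso lower bound of Fan and Guan (2018).

It can still be far above the minimax risk. The class is a union of at most $\binom{dm}r\binom mc$ subspaces of dimension at most $d+r+cd$. Model selection therefore attains $O(cd+r\log(edm/r)+c\log(em/c))$ (Birgé and Massart 2001).

Theorem 4 concerns the rule that selects outliers by thresholding $\|\hat{\boldsymbol r}_t\|$. For large $M$, every threshold that selects one true outlier also selects all of $F$. Thus a lower bound on the size of the outliers cannot by itself guarantee identification. For example, take $\gamma=1$, $m\ge d$ and $d$ large. Then an outlier fraction of order $1/\sqrt{\log d}$ causes a constant fraction of all tasks to be falsely selected. In the setting of part (b), a fraction of smaller order cannot do so.

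## A Synthetic Instance

We now describe the instance in Theorem 4(a). Let $C_0\ge3$ be a large absolute constant, and set

$$\ell=\lceil2\gamma\rceil,\qquad b=\lceil C_0\sqrt k\rceil\ell,\qquad N_j=\frac{2^j\ell}{2\gamma},\qquad d'=\lfloor4N_k^2\rfloor .$$

Let $A_0$ be a run of $b$ outlier tasks. For $1\le j\le k$, form the concatenation

$$A_j=\big(A_{j-1},\ \text{a level-}j\text{ gap of }2^j\ell\text{ clean tasks},\ A_{j-1}\big).$$

Put a buffer of $2^k\ell$ clean tasks on each side of $A_k$. Repeat this pattern $\lfloor c/(2^kb)\rfloor$ times, and pad with clean tasks. Every clean task has weight zero, and every outlier task has weight

$$\boldsymbol v=(1,1/2,\dots,1/d',0,\dots,0)^T.$$

The set $F$ is the union of the gaps. To first order in $M$, FRoTS puts the outliers into $\hat P$ and bridges each gap with a clipped copy of $M\boldsymbol v$. The clipped vectors of distant levels are nearly orthogonal. The outliers can therefore sustain $k$ levels at a cost of only $\sqrt k$ in Euclidean norm.

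## Limitations and Possible Extension

Assumption 1 requires $n\ge d$, and we do not optimize the dependence on $\kappa$. The lower bounds use large signals and allow short segments, so restrictions on size or spacing may permit faster rates. The factor $\sqrt{\log(e\mu)}$ is proved necessary for fixed tuning only, because our instance depends on $\gamma$. We do not know whether data-driven tuning can remove it.

## Conclusion

We determined the worst-case prediction risk of optimally tuned FRoTS, up to constants, for Gaussian noise and normalized, well-conditioned designs. The outlier component reduces the cost of jumps, though not to the minimax level. Its mismatch with the entrywise fused penalty raises the cost of outlier tasks by a factor of order $\sqrt{\log(e\mu)}$.

## Appendix

Write $\Delta=\hat W-W^\star$ and $\boldsymbol g_t=X_t\boldsymbol\delta_t\sim N(0,\Sigma_t)$. The columns of $G$ are independent, and each row is standard Gaussian. Since $\hat{\boldsymbol z}_t=\boldsymbol g_t-\Sigma_t\boldsymbol\Delta_t$,

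$$\|\Delta\|^2\le\kappa\mathcal E,\qquad\|G-\hat Z\|^2\le\kappa\mathcal E.\tag{5}$$

### The Noiseless Residual

**Lemma 1** *Suppose that there is no noise and every $\Sigma_t=I$. Let $W^\star\in\mathcal W(r,c)$, where $r=0$ is allowed. For all $\lambda_1,\lambda_2>0$, the residual $Z=\hat Z$ satisfies, with an absolute constant,*

$$\|Z\|^2\lesssim B,\qquad\|Z\|_1\le2r\lambda_1+2c\sqrt d\,\lambda_2 .$$

*Proof.* Put $\boldsymbol e_t=\hat{\boldsymbol p}_t-\boldsymbol p_t^\star$, and write $e_i$ for row $i$. Call an edge of a row *pinned* if $P^\star$ jumps there. By (3), at an unpinned edge $S_{it}=-\lambda_1$ if $e_i$ rises and $S_{it}=\lambda_1$ if it falls. For clean $t$ we have $\boldsymbol z_t+\hat{\boldsymbol r}_t=-\boldsymbol e_t$. Hence

$$\boldsymbol z_t=-\theta_t\boldsymbol e_t,\qquad0<\theta_t\le1,\qquad\|\boldsymbol z_t\|=\lambda_2\ \text{ if }\theta_t<1.\tag{6}$$

Every entry of $Z$ is at most $\eta=\min\{2\lambda_1,\lambda_2\}$ in absolute value.

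By (2), $\sum_{i,t}z_{it}\operatorname{sign}(e_{it})\ge-2r\lambda_1$. By (6), the clean columns therefore have total $\ell_1$ norm at most $2r\lambda_1+\sum_{u\in J}\|\boldsymbol z_u\|_1$. This proves the second claim.

For the first claim, the outlier columns contribute at most $c\lambda_2^2$. We treat the clean columns in five steps.

*Step 1: three classes.* Define the distance between two clean tasks as the number of outliers between them. Let $\rho_t$ be the least distance from $t$ to a clean task $s$ with $\theta_s\ge2\theta_t$, or $\infty$ if there is none. Let $s(t)$ be a minimizer with the least $|s-t|$. Put $L=\lceil\gamma\sqrt d\rceil$. Call $t$ *near* if $\rho_t<\gamma$, *middle* if $\gamma\le\rho_t\le L$, and *far* if $\rho_t>L$.

We use one inequality for all three classes. Let $\mathcal A$ be a set of entries in clean columns. Suppose that each $(i,t)\in\mathcal A$ is given an interval $I(i,t)\ni t$ on which $e_i>0$. Define

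$$q_{iu}=\max\{|z_{it}|:\ (i,t)\in\mathcal A,\ u\in I(i,t)\},$$

with an empty maximum equal to zero. In clean columns $q_{iu}z_{iu}\le0$, and on $\mathcal A$ this product is at most $-z_{iu}^2$. Thus

$$\sum_{\mathcal A}z_{it}^2\le\lambda_2\sum_{u\in J}\|\boldsymbol q_u\|-\langle Q,Z\rangle.\tag{7}$$

By symmetry under a change of sign, it suffices to treat entries with $e_{it}>0$.

*Step 2: far tasks.* Cut the time axis into blocks after every $L$-th outlier. There are at most $c/L$ cuts. Far tasks in the same block have values of $\theta$ within a factor of two.

Let $\mathcal A$ consist of the entries of far tasks with $e_{it}>0$. Let $I(i,t)$ be the largest interval in the block of $t$ on which $e_i$ is nonincreasing up to $t$ and nondecreasing from $t$ on.

Fix any column $u$. Let $t^-\le u\le t^+$ be the nearest far tasks in its block, when they exist. If $u\in I(i,t)$ and $t\ge u$, then $e_{it}\le e_{it^+}$, so $|z_{it}|\le2|z_{it^+}|$. The case $t\le u$ is the same with $t^-$. Hence $\|\boldsymbol q_u\|\le4\lambda_2$.

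Away from the cuts, row $i$ of $Q$ rises only where $e_i$ rises and falls only where $e_i$ falls. So only pinned edges and cuts give negative terms in (2), and

$$-\langle Q,Z\rangle\le r\lambda_1\eta+\frac cL\cdot8\lambda_1\sqrt d\,\lambda_2\le r\lambda_1\eta+8c\lambda_2^2 .$$

By (7), far tasks contribute $O(B)$.

*Step 3: a reduction for the other classes.* If $t$ is not far, then $\theta_t\le1/2$, so $\|\boldsymbol z_t\|=\lambda_2$. Entries with $|e_{it}|\le|e_{i,s(t)}|$ satisfy $|z_{it}|\le|z_{i,s(t)}|/2$. They carry at most a quarter of $\|\boldsymbol z_t\|^2$, so we may discard them at the cost of a factor $4/3$. By time reversal and a change of sign, it suffices to treat entries with

$$s(t)<t,\qquad e_{it}>|e_{i,s(t)}|.\tag{8}$$

For such an entry, let $I(i,t)=[\pi,t]$ be the largest interval ending at $t$ on which $e_i$ is nonincreasing. Then $\pi>s(t)$, and $e_i$ rises at edge $\pi-1$.

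For any set $\mathcal A$ of such entries, $q_{i1}=0$, and row $i$ of $Q$ rises only where $e_i$ rises. With $q_{i,m+1}=0$, (2) gives

$$\langle Q,Z\rangle=\sum_i\sum_{t=1}^m(S_{it}+\lambda_1)(q_{it}-q_{i,t+1})\ge-2r\lambda_1\eta,\tag{9}$$

because only a rise at a pinned edge gives a negative term. It remains to bound $\|\boldsymbol q_u\|$ for $u\in J$. Let $\mathcal T_u$ be the set of tasks in the class under study with $s(t)<u<t$. Only these affect $\boldsymbol q_u$, so we may assume $\mathcal T_u\neq\emptyset$.

*Step 4: middle tasks.* Let $\mathcal A$ consist of the entries of middle tasks that satisfy (8). Put $t_1=\min\mathcal T_u$. Let $t_{j+1}$ be the first member of $\mathcal T_u$ after $t_j$ with $\theta_{t_{j+1}}\ge2\theta_{t_j}$. This gives $t_1,\dots,t_K$.

Suppose that $u\in I(i,t)$, and let $t_j$ be the last of these tasks with $t_j\le t$. Then $e_{it}\le e_{it_j}$ and $\theta_t<2\theta_{t_j}$, so $|z_{it}|\le2|z_{it_j}|$. Consequently $\|\boldsymbol q_u\|^2\le4K\lambda_2^2$.

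Let $n_j=|J\cap[u,t_j]|$. Then

$$1\le n_j\le\rho_{t_j}\le\min\{c,L\},\qquad n_{j+1}-n_j\ge\rho_{t_j}\ge\max\{n_j,\gamma\}.$$

If $K\ge2$, it follows that $2^{K-2}\max\{1,\gamma\}\le\min\{c,L\}$. Thus $K\le2+\log_2(1+\Lambda)$. By (7) and (9), middle tasks contribute $O(B)$.

*Step 5: near tasks.* Call a clean entry $(i,t)$ *exceptional* if $t$ lies in an interval on which $e_i>0$, which contains fewer than $2\gamma$ outliers, and which has a pinned edge of row $i$ as one of its two boundary edges.

The clean entries of such an interval have $\ell_1$ norm at most $2\lambda_1+2\gamma\lambda_2=4\lambda_1$. The intervals on one side of one pinned edge are nested. Hence the exceptional entries have a sum of squares at most $8r\lambda_1\eta$.

Let $\mathcal A$ consist of the nonexceptional entries of near tasks that satisfy (8). Put $t^*=\max\mathcal T_u$, and suppose that $u\in I(i,t)=[\pi,t]$. The interval $[\pi,t^*]$ contains at most $\rho_t+\rho_{t^*}<2\gamma$ outliers.

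We claim that $e_i$ does not fall between $t$ and $t^*$. Otherwise, let $v\in[t,t^*)$ be the first edge at which it falls. Then $e_i>0$ on $[\pi,v]$. Edges $\pi-1$ and $v$ are unpinned, since $(i,t)$ is not exceptional. The clean entries of row $i$ of $Z$ on $[\pi,v]$ are negative, so

$$2\lambda_1=S_{iv}-S_{i,\pi-1}<2\gamma\lambda_2=2\lambda_1,$$

which is a contradiction.

Thus $e_{it}\le e_{it^*}$. Also $\theta_t<2\theta_{t^*}$, by the choice of $s(t^*)$ and because $s(t^*)<t\le t^*$. Hence $|z_{it}|\le2|z_{it^*}|$ and $\|\boldsymbol q_u\|\le2\lambda_2$. By (7) and (9), near tasks contribute $O(B)$. ∎

### Approximating the Noise

**Lemma 2** *Let $\boldsymbol g\sim N(0,I_N)$ and $\lambda>0$. Consider the vectors with total zero and all partial sums in $[-\lambda,\lambda]$. The expected squared distance from $\boldsymbol g$ to this set is $O(1+N/\lambda^2)$.*

*Proof.* Write $\boldsymbol g$ as the increments of a Brownian motion $\omega$, and put $h=\min\{\lambda/4,\sqrt N\}$. Let $\tau_0=0$, and let $\tau_j$ be the first time after $\tau_{j-1}$ with $|\omega_{\tau_j}-\omega_{\tau_{j-1}}|=h$. Let $\bar\omega$ interpolate $\omega$ linearly at these times, so that $|\omega-\bar\omega|\le2h$.

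The variables $\xi_j=(\tau_j-\tau_{j-1})/h^2$ are independent copies of the exit time from $(-1,1)$. Since $\Pr(\xi_1\le s)\le4e^{-1/(2s)}$, we have $\mathbb E\xi_1^{-1}<\infty$.

Let $K=\min\{j:\tau_j\ge N\}$. Then $\sum_{j\le K}\min\{\xi_j,1\}\le1+N/h^2$. Two applications of Wald's identity give

$$\mathbb E\int_0^N(\bar\omega')^2\le\mathbb E\sum_{j\le K}\xi_j^{-1}\lesssim\mathbb EK\lesssim1+N/h^2 .$$

The vector with partial sums $\omega_t-\bar\omega_t-(t/N)(\omega_N-\bar\omega_N)$ belongs to the set. Its squared distance from $\boldsymbol g$ is at most $2\int_0^N(\bar\omega')^2+8h^2/N$. ∎

**Lemma 3** *Let $\lambda_2\ge8\sqrt d$, and let $T$ be a fixed set of columns. There is a random $Z^1\in\mathcal K(\lambda_1/2,\lambda_2/4)$ that vanishes on $T$, has $\mathbb E(z^1_{it})^2\le1$, and satisfies*

$$\mathbb E\|G-Z^1\|^2\lesssim d|T|+d+dm/\lambda_1^2+me^{-\lambda_2^2/(256\kappa)}.$$

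*Proof.* Let $\tilde Z$ be the projection of $G$ onto the matrices in $\mathcal K(\lambda_1/2,\infty)$ that vanish on $T$. The projection acts row by row, so Lemma 2 bounds $\mathbb E\|G-\tilde Z\|^2$ by the first three terms.

Each $\tilde z_{it}$ is an odd $1$-Lipschitz function of a standard Gaussian row. The Gaussian Poincaré inequality gives $\mathbb E\tilde z_{it}^2\le1$. Thus $\|\tilde{\boldsymbol z}_t\|$ has mean at most $\sqrt d$. It is also a $\sqrt\kappa$-Lipschitz function of a standard Gaussian vector, so Gaussian concentration yields

$$\Pr(\|\tilde{\boldsymbol z}_t\|>x)\le e^{-x^2/(8\kappa)}\qquad(x\ge2\sqrt d).\tag{10}$$

Call column $t$ *bad* if $\|\tilde{\boldsymbol z}_t\|>\lambda_2/4$. In each row, match the positive mass to the negative mass in time order. All matched pairs that cross a given edge have the same orientation. Deleting pairs therefore moves every entry and every partial sum toward zero, and it keeps the total zero.

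Delete all pairs with an endpoint in a bad column, and call the result $Z^1$. It lies in the required set, and

$$\|\tilde Z-Z^1\|^2\le\sum_{t\text{ bad}}\Big(\|\tilde{\boldsymbol z}_t\|^2+\frac{\lambda_2}4\|\tilde{\boldsymbol z}_t\|_1\Big)\le2\sqrt d\sum_{t\text{ bad}}\|\tilde{\boldsymbol z}_t\|^2 .$$

Put $x_0=\lambda_2/4\ge2\sqrt d$. By (10), the expectation is at most $mx_0(x_0^2+8\kappa)e^{-x_0^2/(8\kappa)}\lesssim me^{-x_0^2/(16\kappa)}$. ∎

### Proof of Theorem 2

Suppose that $Z'$ maximizes $\langle\cdot,W^\star\rangle$ over $\mathcal K$. Together with (4), this gives $\langle\hat Z-Z',\Delta\rangle\ge0$. Hence $\mathcal E=\langle G-\hat Z,\Delta\rangle\le\langle G-Z',\Delta\rangle$, and (5) implies

$$\mathcal E\le\kappa\|G-Z'\|^2.\tag{11}$$

We construct such a maximizer close to $G$.

Let $Z^{(M)}$ be the residual of Lemma 1 for the signal $MW^\star$. By (4), it maximizes $\langle\cdot,W^\star-Z^{(M)}/M\rangle$ over the compact set $\mathcal K$. A limit point $Z^0$ as $M\to\infty$ is therefore a deterministic maximizer of $\langle\cdot,W^\star\rangle$ that obeys both bounds of Lemma 1. Put

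$$T=J\cup\{t:\|\boldsymbol z_t^0\|>\lambda_2/2\}.$$

Then $d|T|\le\lambda_2^2|T|\lesssim B$. Take $Z^1$ from Lemma 3.

We combine $Z^0$ and $Z^1$ row by row. Let $S^0,S^1$ be their partial sums in one row. Split the positions $0,\dots,m$ greedily into maximal runs on which $S^0$ has oscillation at most $\lambda_1/2$. On each run, let $\zeta_t$ be one fixed value taken by $S^0$ there. Choose the value zero on the first and last runs.

Mark position $t$ if this row of $P^\star$ jumps at edge $t$. Also mark the two positions adjacent to each change of run. Each change of run uses more than $\lambda_1/2$ of the variation of $S^0$. Over all rows, there are thus at most $r+4\|Z^0\|_1/\lambda_1$ marks.

For positions $s\le t$, use the distance $|(s,t]\setminus T|$. Let $\nu_t$ be the distance from $t$ to the nearest mark, or $\infty$ if there is none. Define

$$\chi_t=\min\{1,\nu_t/\lambda_1\},\qquad S'_t=(1-\chi_t)S^0_t+\chi_t(S^0_t-\zeta_t+S^1_t).$$

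Then $|S'_t|\le\lambda_1$ and $S'_0=S'_m=0$. Since $\chi$ vanishes on both sides of each change of run, the increments of $S'$ are

$$z'_t=z^0_t+\chi_tz^1_t+(\chi_t-\chi_{t-1})(S^1_{t-1}-\zeta_t).\tag{12}$$

The last term is at most $3/2$ in absolute value. For $t\in T$, the last two terms vanish. For $t\notin T$, the resulting column satisfies

$$\|\boldsymbol z'_t\|\le\lambda_2/2+\lambda_2/4+\tfrac32\sqrt d\le\lambda_2 .$$

Thus $Z'\in\mathcal K$. It agrees with $Z^0$ on $J$, and its partial sums agree with those of $Z^0$ at the jumps of $P^\star$. By (2), $Z'$ also maximizes $\langle\cdot,W^\star\rangle$.

By (12), $Z'=Z^0+Z^1$ outside a deterministic set of at most $2\lceil\lambda_1\rceil$ entries per mark. On this set, the difference is at most $|z^1_{it}|+3/2$ in absolute value. Hence

$$\mathbb E\|Z'-Z^0-Z^1\|^2\lesssim r\lambda_1+\|Z^0\|_1\lesssim B .$$

The theorem now follows from (11), Lemma 3 and $\|Z^0\|^2\lesssim B$. ∎

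### Proof of Theorem 4

Part (b) follows from Lemma 1 with $r=0$, since $\hat{\boldsymbol r}_t\ne0$ implies $\|\hat{\boldsymbol z}_t\|=\lambda_2$. For part (a), we use the synthetic instance.

*Sizes.* We have $\ell\le3\max\{1,\gamma\}$. For $C\ge6C_0$, the hypothesis gives $2^kb\le\min\{c,\gamma\sqrt d\}$. So there is at least one copy of the pattern, and $d'\le d$.

One copy has $2^kb$ outliers, $k2^k\ell$ tasks in gaps, and length $2^kb+(k+2)2^k\ell\le2\sqrt k\,2^kb$. All copies therefore fit into $m$ tasks. Moreover, $|F|\ge ck/(2\lceil C_0\sqrt k\rceil)\ge c\sqrt k/C$.

Below we work in the first $d'$ rows of one copy. The matrices that we define are repeated on each copy and are zero elsewhere.

*Nearly orthogonal directions.* Let $\boldsymbol a(x)=(\min\{1,x/i\})_{i\le d'}$. Its norm increases continuously on $[1,d']$, from a value below $2$ to $\sqrt{d'}$. Since $2\le N_1<\dots<N_k<\sqrt{d'}$, there are $1<x_1<\dots<x_k<d'$ such that $\boldsymbol a_j=\boldsymbol a(x_j)$ has norm $N_j$.

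For $x\le x'$, comparison with an integral gives

$$\langle\boldsymbol a(x),\boldsymbol a(x')\rangle\le\int_0^\infty\min\{1,x/s\}\min\{1,x'/s\}\,ds=x\big(2+\log(x'/x)\big).$$

Also $\|\boldsymbol a(x)\|^2\ge\lfloor x\rfloor\ge x/2$. Thus $N_j^2/2\le x_j\le2N_j^2$, and

$$\frac{\langle\boldsymbol a_j,\boldsymbol a_{j+h}\rangle}{N_jN_{j+h}}\le2^{1-h}\big(2+(h+1)\log4\big).$$

The right side is summable over $h\ge0$. We can therefore choose the absolute constant $C_0$ so that

$$2+\Big\|\sum_{j=1}^k\boldsymbol a_j/N_j\Big\|<C_0\sqrt k.\tag{13}$$

*A dual certificate.* Let $\boldsymbol\beta_k=\mathbf 1$ and $\boldsymbol\beta_{j-1}=(\boldsymbol\beta_j+\boldsymbol a_j)/2$. The vectors $\boldsymbol a_j$ increase entrywise with $j$, so downward induction gives $\boldsymbol a_j\le\boldsymbol\beta_{j-1}\le\boldsymbol\beta_j$. Define

$$\boldsymbol z^\circ_t=\begin{cases}2\lambda_1\boldsymbol\beta_0/b&\text{on outliers},\\-\lambda_2\boldsymbol a_j/N_j&\text{on level-}j\text{ gaps},\\-\lambda_1\mathbf 1/(2^k\ell)&\text{on buffers}.\end{cases}$$

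The gap columns have norm $\lambda_2$. The buffer columns have norm at most $\lambda_2$, because $\sqrt{d'}\le2N_k$. Finally,

$$\boldsymbol\beta_0=2^{-k}\mathbf 1+\sum_j2^{-j}\boldsymbol a_j=\frac\ell{2\gamma}\Big(\frac{\mathbf 1}{N_k}+\sum_j\frac{\boldsymbol a_j}{N_j}\Big),$$

so by (13) the outlier columns have norm strictly below $\lambda_2$.

The columns of a level-$j$ gap sum to $-2\lambda_1\boldsymbol a_j$. We claim that the columns of $A_j$ sum to $2\lambda_1\boldsymbol\beta_j$, and that their partial sums lie entrywise between $0$ and this total.

This is clear for $j=0$. For $j\ge1$, measure the partial sums in units of $2\lambda_1$. On the first copy of $A_{j-1}$ they stay in $[0,\boldsymbol\beta_{j-1}]$. On the gap they decrease to $\boldsymbol\beta_{j-1}-\boldsymbol a_j\ge0$. On the second copy they stay between this value and the total $2\boldsymbol\beta_{j-1}-\boldsymbol a_j=\boldsymbol\beta_j$. This proves the claim.

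The left buffer takes the partial sums to $-\lambda_1$, the block $A_k$ takes them to $\lambda_1$, and the right buffer returns them to zero. They never leave $[-\lambda_1,\lambda_1]$, so $Z^\circ\in\mathcal K$.

*The optimal decompositions.* Let $\boldsymbol p^\circ_t$ equal $\boldsymbol v$ on outliers, $\boldsymbol a_j/x_j=\min\{\boldsymbol v,1/x_j\}$ on level-$j$ gaps, and zero on buffers. Put $R^\circ=W^\circ-P^\circ$.

Row $i$ falls into a level-$j$ gap and rises out of it exactly when $i<x_j$. In that case its partial sum drops by $2\lambda_1$ along the gap, necessarily from $\lambda_1$ to $-\lambda_1$. The jumps at the two ends of $A_k$ also have the signs required by (3). On the gaps, $\boldsymbol r_t^\circ$ is a positive multiple of $\boldsymbol z_t^\circ$, and elsewhere it is zero. So (3) holds, and

$$\Omega(P^\circ,R^\circ)=\langle Z^\circ,W^\circ\rangle=\max_{Z\in\mathcal K}\langle Z,W^\circ\rangle .$$

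Any decomposition $W^\circ=P+R$ with this value of $\Omega$ also satisfies (3) with $Z^\circ$. Hence $\boldsymbol r_t=0$ on $J$, and $\boldsymbol p_t=-\boldsymbol r_t=\alpha_t\boldsymbol a_j$ on each level-$j$ gap, for some $\alpha_t\ge0$.

In row $d'$, the partial sum decreases strictly along the gap, by less than $2\lambda_1$ in total. So this row of $P$ has at most one jump between the two outliers adjacent to the gap. It equals $1/d'$ at both of them, so it has no jump there. Therefore $\alpha_t=1/x_j$.

*The noisy problem.* Fix the noise. Since $\hat Z\in\mathcal K$, the error $\Delta$ stays bounded as $M\to\infty$, and $\hat W/M\to W^\circ$. By (4), $\Omega(\hat P/M,\hat R/M)\to\Omega(P^\circ,R^\circ)$. Thus $(\hat P,\hat R)/M$ is bounded, and each limit point is one of the decompositions just described. It follows that $\hat{\boldsymbol r}_t/M\to0$ on $J$ and $\hat{\boldsymbol r}_t/M\to-\boldsymbol a_j/x_j$ on level-$j$ gaps. ∎

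### Proof of Theorem 3

We have $\Phi\le dm$, $D/d\le1+\log(1+m/c)$ and $\mu\le m/c$. Hence $\Psi\lesssim dm$.

**Lemma 4** *There is an absolute constant $\epsilon>0$ such that, for each $\lambda\ge1$ and each $W^\star$, each of the following holds with probability at least $0.95$:*

*(i) $\mathcal E\gtrsim dm/\lambda^2$ for all tunings with $\lambda_1\le\epsilon\lambda$;*

*(ii) $\mathcal E\gtrsim\Psi$ for all tunings with $\lambda_2\le\epsilon\sqrt D$.*

*Proof.* By (5), it suffices to bound $\|G-\hat Z\|^2$ from below.

(i) In each row, take $\lfloor m/N\rfloor$ disjoint blocks of length $N=\min\{m,\lceil\lambda^2\rceil\}$. There are at least $dm/(4\lambda^2)$ blocks in total. By Markov's inequality, with probability at least $1-8\epsilon$, at least half of the block sums of $G$ exceed $4\epsilon\sqrt N$ in absolute value. Every block sum of $\hat Z$ is at most $2\epsilon\sqrt N$ in absolute value; if $N=m$, it is zero. Each of these blocks therefore contributes at least $4\epsilon^2$.

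(ii) Let $C_1$ be a large absolute constant. Suppose first that $D\le C_1d$. By Markov's inequality, with probability at least $0.95$, at least half of the entries of $G$ exceed $0.03$ in absolute value. Then $\|G\|\ge0.02\sqrt{dm}$, whereas $\|\hat Z\|\le\epsilon\sqrt{C_1dm}$. For small $\epsilon$, this gives $\|G-\hat Z\|^2\gtrsim dm\gtrsim\Psi$.

Now suppose that $D>C_1d$. Then $x=m/(r+c)$ is large, and $D\le2\log(1+x)$. For $\epsilon\le1/4$, each independent event $\{|g_{1t}|>1+\epsilon\sqrt D\}$ has probability at least $x^{-1/2}$. By Chebyshev's inequality, at least $(r+c)\sqrt x/2$ of them occur, with probability at least $0.95$. Each contributes at least one. Finally,

$$\Psi\le(r+c)\big(x^{1/3}D^{2/3}+D^{3/2}\big)\lesssim(r+c)\sqrt x.\qquad∎$$

**Lemma 5** *Let $V$ be a matrix with entrywise positive part $V_+\ne0$. Let $W^\star=MV_+$, with $M$ sufficiently large. With probability at least $0.4$, we have $\mathcal E\ge\epsilon^2\|V_+\|^2/(4\kappa)$ for all tunings with $\epsilon V\in\mathcal K$.*

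*Proof.* With probability at least $0.4$, $\langle G,V_+\rangle\le0$ and $\|G\|^2\le10dm$. Suppose that the bound fails on this event for some such tuning. By (5), $\Delta$ and $\hat Z$ are then bounded independently of $M$ and of the tuning.

By (4), $\langle\hat Z-\epsilon V,MV_++\Delta\rangle\ge0$. For large $M$, this gives $\langle\hat Z,V_+\rangle\ge\epsilon\|V_+\|^2/2$. Hence $\|\hat Z-G\|\ge\epsilon\|V_+\|/2$, and (5) gives a contradiction. ∎

We apply Lemma 5 to the following *jump pattern*. Given $\lambda\ge1$, let $h=\min\{\lambda,\sqrt D\}$ and $l=\lfloor\lambda/h\rfloor$, and suppose that $l\le m/2$. Divide each of the first $\min\{d,\lfloor D/h^2\rfloor\}$ rows into $\lfloor m/(2l)\rfloor$ slots of length $2l$. Select $\lceil r/2\rceil$ slots, including one that starts at column 1, or all slots if there are fewer. Let $V$ equal $h$ on the first half of each selected slot, $-h$ on its second half, and zero elsewhere. Then

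$$V\in\mathcal K(\lambda,\sqrt D),\qquad V_+\text{ has at most }r\text{ jumps},\qquad\|V_+\|^2\gtrsim\min\{r\lambda h,dm\}.\tag{14}$$

Now let $\lambda_*=\max\{(dm/r)^{1/4},(dm/(r\sqrt D))^{1/3}\}\ge1$. It satisfies

$$dm/\lambda_*^2=r\lambda_*\min\{\lambda_*,\sqrt D\}=\Phi.\tag{15}$$

For $\lambda=\lambda_*$ we have $l\le\lfloor m^{1/3}\rfloor\le m/2$. Take $W^\star=MV_+$. Lemma 4 covers all tunings with $\lambda_1\le\epsilon\lambda_*$ or $\lambda_2\le\epsilon\sqrt D$. Lemma 5 and (14) cover the rest. The three events hold together with probability at least $0.3$. ∎

### Proof of Theorem 1

*Upper bound.* Take $\lambda_2=16\sqrt{\kappa D}$ and $\lambda_1=16\sqrt\kappa\,\lambda$, with $\lambda\ge1$. Then $me^{-D}\le r+c\le\Phi+c$ and $\Lambda\le\min\{c,\sqrt d,\lambda,c\sqrt D/\lambda\}$. Theorem 2 gives

$$\mathbb E\,\mathcal E\lesssim\Phi+\frac{dm}{\lambda^2}+r\lambda\min\{\lambda,\sqrt D\}+cD\sqrt{\log(e+\Lambda)}.$$

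Choose

$$\lambda=\begin{cases}\lambda_*&\text{if }\mu=c\text{ or }\mu=d,\\\min\{\lambda_*,m/c\}&\text{otherwise, if }\mu=m/c,\\\max\{\lambda_*,c\sqrt D/r\}&\text{otherwise, so that }\mu=r.\end{cases}$$

In each case $\Lambda\le\mu$. By (15), each of the two middle terms is at most $\Phi+cD$. Hence $\mathbb E\,\mathcal E\lesssim\Psi$.

*Lower bound.* Fix $\lambda_1,\lambda_2$. Theorem 3 gives the term $\Phi$. Put $H=\sqrt{D/d}\,(\log(e\mu))^{1/4}\ge1$. It remains to find a $W^\star$ with risk $\gtrsim cdH^2$. In each case below, we assume that the earlier cases do not apply.

*Case 1: $\lambda_2\le\epsilon\sqrt D$.* Apply Lemma 4(ii).

*Case 2: $\lambda_1\le\epsilon H\mu^{1/4}$.* We have $H^4\le(1+\log(1+m/c))^2\log(em/c)\lesssim\sqrt{m/c}$. Lemma 4(i) gives a risk of order at least

$$\frac{dm}{H^2\sqrt\mu}\ge\frac{cd\sqrt{m/c}}{H^2}\gtrsim cdH^2 .$$

*Case 3: $\lambda_2\ge\epsilon H\sqrt d$, or $\mu$ is below a large absolute constant.* Put $h=\min\{H,\lambda_2/(\epsilon\sqrt d)\}$. Since $h\ge\sqrt{D/d}$, either condition gives $h\asymp H$. Let the first $2\min\{c,\lfloor m/2\rfloor\}$ columns of $V$ alternate between $h\mathbf 1$ and $-h\mathbf 1$, and let the others be zero. Then $\epsilon V\in\mathcal K$, and $V_+$ has at most $c$ nonzero columns. Lemma 5 gives a risk $\gtrsim cdH^2$.

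*Case 4: $\gamma\ge c/\sqrt\mu$.* Use the jump pattern with $\lambda=c\sqrt{D/\mu}$. Here $h=\sqrt D$, $l\le c/\sqrt\mu\le m/2$ and $\epsilon V\in\mathcal K$. By Lemma 5 and (14), the risk is of order at least $\min\{rcD/\sqrt\mu,dm\}$. This is $\gtrsim cdH^2$, because $r\ge\mu$ and $dm\gtrsim\Psi$.

*Case 5: all remaining tunings.* Now $\gamma\sqrt d\ge\mu^{1/4}$ and $c/\gamma\ge\sqrt\mu$, so $\Lambda\ge\mu^{1/4}$. Take $k=\lfloor\log_4(\mu^{1/4}/C)\rfloor\asymp\log\mu$. Then $2c\sqrt k\le c\mu\le m$, so Theorem 4(a) applies.

By (3) and the proof of that theorem, for each $t\in F$ the residual $\hat{\boldsymbol z}_t$ converges to a deterministic vector of norm $\lambda_2$. The noise is centered, so (5) and Fatou's lemma give

$$\kappa\liminf_{M\to\infty}\mathbb E\,\mathcal E\ge|F|\lambda_2^2\gtrsim cD\sqrt{\log(e\mu)}=cdH^2.\qquad∎$$
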